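\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ss}{\Sigma_\star}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Optimal Estimation of Linear Covariance Models from a Single Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian process regression with learned kernel weights, linear mixed models and heteroscedastic regression share one task: to estimate a Gaussian covariance that is an unknown combination of $r$ known matrices, usually from one observation. Existing guarantees are asymptotic, require many replicates, or restrict the known matrices. We remove all three restrictions. For every convex covariance model of dimension $r$ and every sample size $n\ge1$, we estimate the score of the data with risk at most $2r$, and the precision matrix with relative error of order $(r+\log(1/\delta))/n$ at confidence $1-\delta$. Nothing depends on the number of variables, the condition number or the size of the parameter set. The constant $2$ is exactly minimax, so the risk of the James--Stein and Efron--Morris rules is attainable in every such model. As a consequence, learning $r$ kernel weights in Gaussian process regression costs at most $2r\sigma^2$ in total squared error. In contrast, maximum likelihood can have error proportional to the number of variables when $r=3$. We also give a polynomial-time estimator whose risk is within a factor $O(\sqrt{1+\log\kappa})$ of the minimax rate, where $\kappa$ is the dynamic range of the model.
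\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the estimation of a Gaussian distribution whose covariance depends linearly on a few parameters. Such covariances arise whenever the data are a sum of independent effects of known shape and unknown size. We observe
$$x_1,\ldots,x_n\sim\cN(0,\Ss),\qquad \Ss=K_0+\theta_1K_1+\cdots+\theta_rK_r\in\R^{p\times p},$$
where the symmetric matrices $K_j$ are known and $\theta$ may be subject to convex constraints such as $\theta\ge0$. In the main applications the whole data set is one long vector, so $n=1$ and $p\gg r$.

Measured by $\|\Ss^{-1/2}(\widehat\Sigma-\Ss)\Ss^{-1/2}\|_F^2$, the Cram\'er--Rao bound for this problem is $2r/n$, whatever the $K_j$ are. Rao's quadratic estimator \cite{Rao} attains it, but its weights use the unknown $\Ss$. Feasible estimators attain it asymptotically under regularity conditions \cite{Anderson,Jiang}. This leaves a basic question which, to our knowledge, has remained open:
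\begin{quote}
\emph{Can a relative error of order $r/n$ be attained in every linear covariance model, uniformly in $\Ss$, and down to $n=1$?}
\end{quote}

We answer yes for three affine-invariant losses, each of which is equivalent to the quadratic loss near the truth when $n$ is large. For the loss that governs denoising we obtain the Cram\'er--Rao constant itself, with no remainder term. We prove matching lower bounds. The optimal estimators are defined by $r$-dimensional integrals, and we also give a nearly optimal estimator that runs in polynomial time.

\noindent
{\bf Dependence on Conditioning:} The difficulty is that relative error is measured in the geometry of $\Ss$, which is unknown. Unweighted least squares pays for the condition number of $\Ss$. When $n\gg p$ the sample covariance supplies the missing geometry, but when $n=1$ it has rank one and there is no sample to split. The likelihood is invariant, but it is not concave, and it can be unbounded at matrices that are wrong in a constant fraction of all directions. The usual analysis of Bayesian estimators pays for the prior mass near $\Ss$, which vanishes as the range of scales grows.

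Our analysis uses neither prior mass nor covering numbers. We put a flat prior on $\Sigma$ and study the derivative of the likelihood along rays that start at $\Ss$. Convexity of the model bounds the posterior mean of this derivative by a multiple of $r$. Gaussian integration by parts in the data then shows that the expectation of the same quantity is the risk.

Section~\ref{PS} fixes notation and Section~\ref{MR} states the results. Section~\ref{EX} works out examples, including one where maximum likelihood fails. The proofs of the theorems and corollaries are in Section~\ref{AP}.

\subsection{Related Work}
Linear covariance models were studied by Anderson \cite{Anderson} and, as variance component models, by Rao \cite{Rao}. Finite-sample results for general models assume replication. Zwiernik, Uhler and Richards \cite{ZUR} take $n\ge p$ and show that the likelihood is concave on a region that is likely to contain $\Ss$ once $n\approx14p$. Sturmfels, Timme and Zwiernik \cite{STZ} document multiple local maxima in small samples. Zwiernik \cite{Zwiernik} obtains the parametric rate for convex estimators when $r/n$ is small.

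For $n=1$, Jiang \cite{Jiang} gives asymptotic theory for restricted maximum likelihood. Dicker and Erdogdu \cite{DE} give finite-sample bounds for two components, with constants that depend on the design. When all $K_j$ are diagonal the coordinates are independent, and $\rho$-estimation \cite{BC} bounds the summed squared Hellinger error by $O(r\log(ep/r))$, without a running-time guarantee. Theorem~\ref{thm:main} removes both the logarithm and the assumption that the $K_j$ commute.

Exact results are known in highly symmetric models. Efron and Morris \cite{EM72,EM73} computed the empirical Bayes risk of the James--Stein rule \cite{JS} and of its matrix version. In our normalization both risks equal $2r$. These rules are posterior means under a flat prior on the covariance, and flat priors on variance components have long been recommended \cite{ML}. For general unbalanced designs, the cost of estimating the components is usually described by asymptotic expansions \cite{KH,PR}. The flat prior is therefore not new. What we add is a sharp guarantee for it in every model.

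The proofs combine known devices. Applying Stein's identity \cite{Stein} to exponential weights is due to Leung and Barron \cite{LB}, and Dalalyan and Salmon \cite{DS} extended it to affine estimators. Their bounds contain a divergence from the prior, which for a flat prior grows with the volume of the parameter set. Bellec and Yang \cite{BY} obtain a constant cost, for every fixed signal, when tuning one ordered family of smoothers. The inequality that we use in place of the prior term, Lemma~\ref{lem:dil}, is standard in convex geometry; related forms appear in \cite{KV,DGP}. Our algorithm randomizes the majorization step that linearizes $\log\det\Sigma$, as in \cite{ZHZL}. Bounding the bias from data reuse by the information accumulated over iterations follows \cite{RZ,PJL}, although we need Fisher information rather than mutual information.

\subsection{Applications}
Two settings illustrate why the case $n=1$ matters.

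{\bf 1. Gaussian Process Regression:} A response vector is modeled as $x=f+\xi$, with $f\sim\cN(0,\sum_j\theta_jK_j)$ and $\xi\sim\cN(0,\sigma^2I)$. Here $K_j$ is the Gram matrix of the $j$-th candidate kernel. Such matrices rarely commute and are often extremely ill conditioned. One wants to know how much accuracy is lost because $\theta$ has to be learned from $x$ itself.

{\bf 2. Mixed Models and Heteroscedastic Noise:} In a linear mixed model, $K_j=Z_jZ_j^\top$ for the design matrix $Z_j$ of the $j$-th random effect. The designs may be crossed and unbalanced. If instead each $K_j$ is diagonal, the variance of every coordinate is a linear function of its covariates. The squared coordinates then follow a Gamma regression with identity link.

\section{Definitions and Problem Setup}\label{PS}
\noindent
{\bf Problem Definition}: A \emph{model} is a convex set $\cM$ of positive definite $p\times p$ matrices that is closed relative to the positive definite cone. Its dimension $r\ge1$ is that of its affine hull. We observe $X\in\R^{p\times n}$, whose columns are independent with law $\cN(0,\Ss)$ for an unknown $\Ss\in\cM$. Estimators may be randomized, and expectations include their randomness.

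\noindent
{\bf Likelihood Function}: Up to a constant, twice the negative log-likelihood is
$$\ell(\Sigma):=n\log\det\Sigma+\tr(X^\top\Sigma^{-1}X).$$
For compact $\cM$ and $\beta>0$, let $\pi_\beta(\cdot\mid X)$ be the distribution on $\cM$ whose density is proportional to $\exp(-\beta\ell(\Sigma)/2)$. All densities on $\cM$ refer to $r$-dimensional Lebesgue measure.

\begin{definition}{\bf Invariant losses}:
The negative score of the data is $\Ss^{-1}X$. For an estimate $g\in\R^{p\times n}$ of it, let
$$\cS(g,\Ss):=\|\Ss^{1/2}(g-\Ss^{-1}X)\|_F^2 .$$
For an estimate $\Omega\succeq0$ of $\Ss^{-1}$, let $y_1,\ldots,y_p$ be the eigenvalues of $\Ss^{1/2}\Omega\Ss^{1/2}$, and let
$$\cL(\Omega,\Ss):=\sum_{i=1}^p\frac{(y_i-1)^2}{y_i+1},\qquad
\cD(\Omega,\Ss):=\sum_{i=1}^p\Big(\frac{y_i-1}{y_i+1}\Big)^2 .$$
\end{definition}

The loss $\cS$ is a score-matching loss summed over the $n$ observations, so its Cram\'er--Rao value is $2r$. The losses $\cD\le\cL$ are tempered versions of the quadratic loss $\sum_i(y_i-1)^2$. Both charge at most one unit for a direction whose variance is overestimated, while $\cL$ charges linearly for underestimation. Since $(y-1)^2/(y+1)^2>1/9$ outside $[1/2,2]$,
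\begin{equation}\label{eq:meaning}
\#\{i:y_i\notin[\tfrac12,2]\}\le9\cD,\qquad \sum_{i:\,y_i\le2}(y_i-1)^2\le9\cD .
\end{equation}
In particular, if $\cD<1/9$, the full quadratic loss is at most $9\cD$.

\section{Main Results}\label{MR}

\subsection{Upper Bound on the Risk}
For a compact model we consider the estimators
\begin{equation}\label{eq:est}
\widehat g:=\Big(\int\Sigma^{-1}\,\pi_1(d\Sigma\mid X)\Big)X,\qquad
\widehat\Omega:=\widehat\Sigma^{-1}\ \text{ with }\ \widehat\Sigma\sim\pi_{1/2}(\cdot\mid X).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cM$ be a compact model of dimension $r$. For all $n\ge1$, $\Ss\in\cM$ and $\delta\in(0,1)$, the estimators \eqref{eq:est} satisfy
\begin{align}
\E\,\cS(\widehat g,\Ss)&\le2r,\label{eq:A}\\
\E\,\cL(\widehat\Omega,\Ss)&\le\frac{12r}{n},\label{eq:B}\\
\Pr\Big(\cD(\widehat\Omega,\Ss)>\frac{50r+25\log(1/\delta)}{n}\Big)&\le\delta.\label{eq:C}
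\end{align}
If $\cM$ is not compact, there are estimators $\widehat g$ and $\widehat\Omega\succeq0$ that satisfy the same bounds for all $\Ss\in\cM$.
\end{theorem}

\noindent
{\bf One Observation}: By \eqref{eq:meaning} and \eqref{eq:C}, a single observation determines the covariance within a factor of two in all but $O(r)$ directions. This holds however large $p$ is and however widely the variances are spread.

\noindent
{\bf Size of the Model}: The bounds do not deteriorate as $\cM$ grows. The estimators for a noncompact model are limits of \eqref{eq:est} over compact submodels. They exist even when the flat posterior on $\cM$ is improper.

\noindent
{\bf Unknown Mean}: If the mean lies in a known subspace, one can project the data onto its orthogonal complement, as in restricted maximum likelihood. The theorem applies to the projected covariances, whose dimension is at most $r$.

\noindent
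{\bf Brief Proof Outline}: Reduce to $n=1$ and $\Ss=I$, and put $F=\Sigma^{-1}-I$. The derivative of $\ell$ along the ray from $I$ through $\Sigma$ is $\|Fx\|^2+(x^\top Fx-\tr F)$. Its mean under $\pi_\beta$ is at most $2r/\beta$. The term in parentheses would be centered if $F$ were independent of $x$. Under $\pi_\beta$, its expectation is $-\beta$ times the expected posterior variance of $Fx$. For $\beta=1$ this cancels the variance in $\|Fx\|^2$ and leaves \eqref{eq:A}. For $\beta=1/2$ half of the variance survives, which controls a single draw. Repeating the argument with an exponential weight gives \eqref{eq:C}.

\subsection{Denoising and Misspecification}
The score bound settles the cost of learning the weights in the first application. Write $\|v\|_A^2=v^\top Av$.

\begin{corollary}\label{cor:gp}
Let $x=f+\xi$, where $f\sim\cN(0,G)$ and $\xi\sim\cN(0,N)$ are independent. Suppose that $N\succ0$ is known and that $G$ lies in a known closed convex set $\mathcal G$ of positive semidefinite matrices of dimension $r$. Let $\widehat f:=x-N\widehat g$, with $\widehat g$ the estimator for the model $N+\mathcal G$. Then for every $G\in\mathcal G$,
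$$\E\|\widehat f-f\|_{N^{-1}}^2\le\E\big\|\E[f\mid x]-f\big\|_{N^{-1}}^2+2r .$$
For each $r$, no estimator achieves a smaller remainder for all $p$, $N$ and $\mathcal G$.
\end{corollary}

The first term on the right is the risk of the oracle that knows $G$. For $N=\sigma^2I$, the excess in squared error, summed over all $p$ points, is at most $2r\sigma^2$. For compact $\mathcal G$, the estimator $\widehat f$ is the usual hierarchical Bayes posterior mean with a uniform prior on $G$.

The score bound also has a version for data that are not Gaussian.

\begin{corollary}\label{cor:mis}
Let $\cM$ be compact and $n=1$. Let $x$ have any positive $C^1$ density $h$, put $s=\nabla\log h$, and assume that $\E\|x\|^2+\E\|s(x)\|^2<\infty$. Then for every $\Sigma\in\cM$,
$$\E\|\widehat g+s(x)\|_\Sigma^2\le\E\|\Sigma^{-1}x+s(x)\|_\Sigma^2+4r .$$
\end{corollary}

\subsection{A Polynomial-Time Estimator}
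The distributions $\pi_\beta$ need not be log-concave, and we do not know how to sample them in time polynomial in $r$. We replace them by a short sequence of log-concave distributions.

Let $\cM$ be compact, and let $\kappa\ge1$ satisfy $\Sigma\preceq\kappa\Sigma'$ for all $\Sigma,\Sigma'\in\cM$. Set
$$\Lambda=1+\log\kappa,\quad \eta=\frac1{6\Lambda},\quad
T=\Big\lceil\frac{\log(1+np\kappa)}{\log(1+\eta)}\Big\rceil,\quad
w_t=\frac{\eta(1+\eta)^{t-1}}{(1+\eta)^T-1},\quad \beta_t=\frac{\sqrt{w_t}}2 .$$
The weights $w_1,\ldots,w_T$ sum to one. Fix any $\Sigma_0\in\cM$ before seeing the data. For $t=1,\ldots,T$, draw $\Sigma_t\in\cM$ from the density proportional to
\begin{equation}\label{eq:alg}
\exp\Big(-\frac{\beta_t}{2}\Big[\tr(X^\top\Sigma^{-1}X)+n\tr(\Sigma_{t-1}^{-1}\Sigma)\Big]\Big).
\end{equation}
Draw an independent index $J$ with $\Pr(J=t)=w_t$, and output $\Sigma_J$.

\begin{theorem}\label{thm:alg}
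The procedure makes $T=O(\Lambda\log(1+np\kappa))$ draws from log-concave densities on $\cM$. For all $n\ge1$ and $\Ss\in\cM$,
$$\E\,\cS(\Sigma_J^{-1}X,\Ss)\le83\,r\sqrt{\Lambda},\qquad
\E\,\cL(\Sigma_J^{-1},\Ss)\le\frac{125\,r\sqrt{\Lambda}}{n}.$$
If each draw has total variation error at most $1/(Tnp\kappa^2)$, the two bounds increase by at most $1$ and $1/n$.
\end{theorem}

\noindent
{\bf Running Time}: Consider a convex body in $\R^r$, given by a membership oracle, that lies between two known balls of radii $\rho_0\le\rho_1$. Let $U$ be a convex function, given by an evaluation oracle, that varies by at most $B$ on the body. The algorithms of Lov\'asz and Vempala \cite{LV}, started at an approximate minimizer of $U$, sample the density proportional to $e^{-U}$ within total variation $\epsilon$. Their cost is polynomial in $r$, $\log(\rho_1/\rho_0)$, $\log(2+B)$ and $\log(1/\epsilon)$. In \eqref{eq:alg} we may take $B=\kappa(\tr(X^\top\Sigma_0^{-1}X)+np)$. Hence the expected number of arithmetic operations and oracle calls is polynomial in $n$, $p$, $\log\kappa$ and $\log(\rho_1/\rho_0)$.

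\noindent
{\bf Brief Proof Outline}: The radial inequality holds at every step, up to an error that telescopes. The price of reusing $X$ is governed by the Fisher information that the trajectory carries about $X$. This information adds over steps, and the contribution of step $t$ is at most $\beta_t^2$ times the score risk of $\Sigma_t$. Since $\sum_t\beta_t^2=1/4$, it can be absorbed into the risk.

\subsection{Minimax Lower Bounds}
For $p\ge2r$, split the coordinates into $r$ groups, each of size at least two. Let $\cM_0$ consist of the positive diagonal matrices that are constant on each group.

\begin{theorem}\label{thm:low}
The following hold, with infima over all estimators.
\begin{enumerate}
\item For every $n\ge1$, $\ \inf_g\sup_{\Ss\in\cM_0}\E\,\cS(g,\Ss)=2r$.
\item For every model $\cM$ of dimension $r$, $\ \inf_g\sup_{\Ss\in\cM}\E\,\cS(g,\Ss)\to2r$ as $n\to\infty$.
\item For every $n\ge1$ and $0<\tau\le np/4$,
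$$\inf_\Omega\sup_{\Ss\in\cM_0}\E\,\cD(\Omega,\Ss)\ge\frac{r}{576n},\qquad
\inf_\Omega\sup_{\Ss\in\cM_0}\Pr\Big(\cD(\Omega,\Ss)\ge\frac{\tau}{54n}\Big)\ge\frac{e^{-\tau/2}}4 .$$
\end{enumerate}
\end{theorem}

\noindent
{\bf Sharpness}: The constant in \eqref{eq:A} is exact for the worst model at every sample size, and for every model in the limit. Since $\cD\le\cL$, the bounds \eqref{eq:B} and \eqref{eq:C} have the optimal order.

\noindent
{\bf Brief Proof Outline}: The first part is a Bayes risk computation with Gamma priors. The second follows from the local asymptotic minimax theorem. The third uses standard testing bounds and an approximate triangle inequality for $\cD$.

\section{Worked Examples}\label{EX}

\subsection{Cases of Equality}
Let $\cM=\{\sigma^2I:\sigma>0\}$, $n=1$ and $p\ge3$. The flat prior gives $\widehat g=(p-2)x/\|x\|^2$, the James--Stein shrinkage term. Its score risk is $\E[(p-2-\chi_p^2)^2/\chi_p^2]=2$.

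Let $\cM$ be the whole positive definite cone and $n\ge2p+1$. The flat prior gives the Efron--Morris term $\widehat g=m(XX^\top)^{-1}X$ with $m=n-p-1$. For $\Ss=I$ we have $\E(XX^\top)^{-1}=I/m$, so the risk is $mp-2mp+np=p(p+1)=2r$. By invariance it is the same for every $\Ss$.

\subsection{Maximum Likelihood vs. the Flat Prior}
Maximizing the likelihood does not give the guarantees of Theorem~\ref{thm:main}.

\begin{proposition}
Let $p=2m+2$ with $m\ge1$, let $n=1$ and $\Ss=I$, and consider the three-dimensional model
$$\Sigma=\diag\Big(\begin{pmatrix}a&b\\b&c\end{pmatrix},\,aI_m,\,cI_m\Big)\succ0 .$$
Almost surely $\inf\ell=-\infty$. With probability greater than $1/2$, every sequence with $\ell(\Sigma_k)\to-\infty$ satisfies $\cD(\Sigma_k^{-1},I)\ge m/9$ for all large $k$.
\end{proposition}
\begin{proof}
Let $z_1,z_2$ be the first two coordinates of the observation. Taking $a=z_1^2$, $c=z_2^2$ and $b=\rho z_1z_2$ with $\rho\uparrow1$ sends $\ell$ to $-\infty$.

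In general, put $w=1-b^2/(ac)$ and $q=|z_1/z_2|\sqrt{c/a}$. The first block contributes to $\ell$ at least
$$\log(acw)+\frac{z_2^2(q-1)^2}{cw}\ \ge\ \log a+1+\log\big(z_2^2(q-1)^2\big).$$
The other blocks contribute $m\log a+s_1/a+m\log c+s_2/c$, with $s_1,s_2>0$ almost surely. This remains bounded below after adding $\log a$. So $\ell\to-\infty$ forces $q\to1$, that is, $a/c\to z_1^2/z_2^2$.

With probability $\frac4\pi\arctan\frac12>\frac12$, this limit lies outside $[1/4,4]$. Then eventually $a$ or $c$ lies outside $[1/2,2]$, and \eqref{eq:meaning} gives the claim.
\end{proof}

In the same model, Theorem~\ref{thm:main} gives $\E\,\cD\le36$ for every $m$.

\section{Conclusions}
Every convex Gaussian covariance model of dimension $r$ can be estimated at the rate $r/n$ in the losses considered here, even from one observation. Each parameter costs at most two units of score risk, and this constant cannot be improved. The computational picture is not quite complete. Our polynomial-time estimator loses a factor of order $\sqrt{1+\log\kappa}$, and we do not know whether this factor can be removed.

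\section{Appendix}\label{AP}

\subsection{Definitions}
For compact models we prove the upper bounds after two reductions.

First, stack the columns of $X$ into one vector $x$, and replace each $\Sigma$ by $I_n\otimes\Sigma$. This preserves $r$, $\kappa$, the estimators and $\cS$. It multiplies $\cL$ and $\cD$ by $n$, and replaces $p$ by $np$. So we may take $n=1$.

Second, apply $x\mapsto\Ss^{-1/2}x$ and $\Sigma\mapsto\Ss^{-1/2}\Sigma\Ss^{-1/2}$. This changes $\ell$ by an additive constant and Lebesgue measure by a constant factor. It preserves the exponent in \eqref{eq:alg} and the losses of all our estimators. So we may take $\Ss=I\in\cM$ and $x\sim\cN(0,I)$.

For $\Sigma\in\cM$ write
$$F=\Sigma^{-1}-I,\qquad A=F^2(F+2I)^{-1},$$
and regard $\cL=\cL(\Sigma^{-1},I)$ and $\cD=\cD(\Sigma^{-1},I)$ as smooth functions of $\Sigma$. The eigenvalues of $A$ are $(y_i-1)^2/(y_i+1)$, and $|y_i-1|\le y_i+1$. Hence
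\begin{equation}\label{eq:Aprop}
\tr A=\cL,\qquad x^\top Ax\le\|Fx\|^2,\qquad\|Ax\|\le\|Fx\|.
\end{equation}

\begin{definition}{\bf Radial derivative}: For a smooth function $U$ on the positive definite cone,
$$\partial U(\Sigma):=\frac{d}{ds}U\big(I+s(\Sigma-I)\big)\Big|_{s=1}.$$
\end{definition}

Direct differentiation gives $\partial(\Sigma^{-1})=\Sigma^{-2}-\Sigma^{-1}=F^2+F$ and $\partial\log\det\Sigma=-\tr F$. Therefore
\begin{equation}\label{eq:dl}
\partial\ell=\|Fx\|^2+x^\top Fx-\tr F .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Assume first that $\cM$ is compact. Let $\E_\pi$ denote expectation over $\Sigma\sim\pi_\beta(\cdot\mid x)$ with $x$ fixed, and define
$$u(x)=\E_\pi[Fx],\qquad v(x)=\E_\pi\|Fx-u(x)\|^2 .$$
Differentiating the normalized density in $x$ gives
\begin{equation}\label{eq:score}
\nabla_x\log\pi_\beta(\Sigma\mid x)=-\beta\,(Fx-u).
\end{equation}
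Since $F$ is bounded on $\cM$, this gradient, $u$ and the derivatives of $u$ grow at most polynomially in $x$, uniformly in $\Sigma$. Thus Lemma~\ref{lem:stein} applies in each use below.

\emph{Step 1: a pointwise inequality.} By \eqref{eq:score},
$$\dv u=\E_\pi\tr F-\beta\,\E_\pi\langle Fx,Fx-u\rangle=\E_\pi\tr F-\beta v .$$
Lemma~\ref{lem:dil} with $U=\beta\ell/2$ and $\psi=1$ gives $\E_\pi\partial\ell\le2r/\beta$. Substituting \eqref{eq:dl} and $\E_\pi\|Fx\|^2=\|u\|^2+v$, we obtain, for every $x$,
\begin{equation}\label{eq:point}
\|u\|^2+(1-\beta)v+\langle x,u\rangle-\dv u\le\frac{2r}{\beta}.
\end{equation}

\emph{Step 2: bounds in expectation.} Gaussian integration by parts gives $\E[\langle x,u\rangle-\dv u]=0$. For $\beta=1$ we have $\widehat g-x=u$, so \eqref{eq:point} proves \eqref{eq:A}.

From now on let $\beta=1/2$. Then \eqref{eq:point} gives $\E\|u\|^2+\frac12\E v\le4r$, and so $\E\|Fx\|^2\le8r$. Let $\psi(\Sigma)>0$ be smooth. Lemma~\ref{lem:stein}, applied to the field $\psi Ax$, gives
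\begin{equation}\label{eq:transfer}
\E[\psi\cL]=\E[\psi\,x^\top Ax]+\tfrac12\E[\psi\langle Ax,Fx-u\rangle].
\end{equation}
Take $\psi=1$. By \eqref{eq:Aprop}, the Cauchy--Schwarz inequality and $\E\|Fx-u\|^2\le\E\|Fx\|^2$,
$$\E\cL\le\tfrac32\E\|Fx\|^2\le12r .$$
This is \eqref{eq:B}.

\emph{Step 3: the tail bound.} For general $\psi$, set
$$a=\E[\psi\|Fx\|^2],\qquad b=\E[\psi\langle Fx,u\rangle],\qquad m=\E[\psi\|u\|^2].$$
Lemma~\ref{lem:dil} with $U=\ell/4$ gives $\E[\psi\,\partial\ell]\le4r\E\psi+4\E\,\partial\psi$. Lemma~\ref{lem:stein} for the field $\psi Fx$ gives $\E[\psi(x^\top Fx-\tr F)]=-\frac12(a-b)$. Hence
\begin{equation}\label{eq:w1}
\tfrac12a+\tfrac12b\le4r\E\psi+4\E\,\partial\psi .
\end{equation}
Next, multiply \eqref{eq:point} by $\psi$, drop the term $v/2\ge0$, and take expectations. Lemma~\ref{lem:stein} for the field $\psi(\Sigma)u(x)$ gives $\E[\psi(\langle x,u\rangle-\dv u)]=-\frac12(b-m)$. Hence
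\begin{equation}\label{eq:w2}
\tfrac32m-\tfrac12b\le4r\E\psi .
\end{equation}
Adding \eqref{eq:w1} and \eqref{eq:w2} cancels $b$ and yields $a+3m\le16r\E\psi+8\E\,\partial\psi$. By \eqref{eq:transfer} and \eqref{eq:Aprop},
\begin{equation}\label{eq:w3}
\E[\psi\cL]\le\tfrac32a+\tfrac12\sqrt{am}\le\tfrac{25}{16}a+m\le25r\E\psi+\tfrac{25}2\E\,\partial\psi .
\end{equation}

Choose $\psi=e^{\lambda\cD}$ with $0\le\lambda\le1/25$. The eigenvectors of $\Sigma$ are constant along a ray from $I$, and $\partial y_i=y_i^2-y_i$. Since $4y\le(1+y)^2$,
$$\partial\cD=\sum_i\Big(\frac{y_i-1}{y_i+1}\Big)^2\frac{4y_i}{y_i+1}\le\cL .$$
So the last term in \eqref{eq:w3} is at most $\frac12\E[\psi\cL]$. It follows that $\E[\psi\cD]\le\E[\psi\cL]\le50r\E\psi$, which says that $\frac{d}{d\lambda}\log\E e^{\lambda\cD}\le50r$. Integrating over $[0,1/25]$ gives
\begin{equation}\label{eq:mgf}
\E\,e^{\cD/25}\le e^{2r}.
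\end{equation}
Markov's inequality proves \eqref{eq:C}.

\emph{Step 4: noncompact models.} Return to the original coordinates. Let $\cM_R=\{\Sigma\in\cM:R^{-1}I\preceq\Sigma\preceq RI\}$. For large integers $R$ this is a compact model of dimension $r$, and each point of $\cM$ eventually lies in it. Let $\widehat g_R$ and $\widehat\Omega_R$ be its estimators.

Fix $\Sigma_\circ\in\cM$, and let $Q_R$ be the law of $(X,\widehat g_R,\widehat\Omega_R)$ when the covariance is $\Sigma_\circ$. By \eqref{eq:A}, \eqref{eq:B} and $(y-1)^2/(y+1)\ge y-3$, both $\E\|\widehat g_R\|_F^2$ and $\E\tr\widehat\Omega_R$ stay bounded. By Prokhorov's theorem, a subsequence of $Q_R$ converges weakly to a law $Q$ with the same $X$-marginal. Define $(\widehat g,\widehat\Omega)$ by drawing from the conditional law of $Q$ given $X$.

For any $\Ss\in\cM$, let $\rho(X)$ be the continuous likelihood ratio of $\Ss$ to $\Sigma_\circ$. For a nonnegative continuous function $h$, the expectation of $h(X,\widehat g,\widehat\Omega)$ under $\Ss$ is
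$$\int\rho h\,dQ\le\liminf\int\rho h\,dQ_R,$$
along the subsequence. Taking $h$ to be $\cS$, $\cL$ and $e^{n\cD/25}$ transfers \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:mgf}. $\square$

\begin{lemma}\label{lem:dil}
Let $\cM\ni I$ be a compact model of dimension $r$. Let $U$ and $\psi>0$ be smooth, and let $\Sigma$ have density proportional to $e^{-U}$ on $\cM$. Then
$$\E[\psi\,\partial U]\le r\,\E\psi+\E\,\partial\psi .$$
\end{lemma}
\begin{proof}
By convexity, the sets $\cM_s=I+s(\cM-I)$ increase with $s\in(0,1]$. Hence
$$\int_{\cM_s}\psi e^{-U}=s^r\int_{\cM}(\psi e^{-U})\big(I+s(\Sigma-I)\big)\,d\Sigma$$
is nondecreasing in $s$. Its left derivative at $s=1$ is $\int_\cM(r\psi+\partial\psi-\psi\,\partial U)e^{-U}$, which is therefore nonnegative.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $x\sim\cN(0,I)$, and let $z$ have a positive conditional density $q(z\mid x)$ that is $C^1$ in $x$. Let $V(z,x)$ be a vector field that is $C^1$ in $x$. Suppose that $V$, $\dv_xV$ and $\nabla_x\log q$ grow at most polynomially in $x$, uniformly in $z$. Then
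$$\E[\langle x,V\rangle-\dv_xV]=\E\langle V,\nabla_x\log q(z\mid x)\rangle .$$
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. Then
$$\dv_x(Vq\varphi)=\big(\dv_xV+\langle V,\nabla_x\log q\rangle-\langle x,V\rangle\big)q\varphi .$$
Both this function and $Vq\varphi$ are integrable in $(z,x)$, and hence in $x$ for almost every $z$. An integrable $C^1$ field with integrable divergence has total divergence zero. Integrating over $x$ and then over $z$ proves the claim.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:gp} and \ref{cor:mis}}
For Corollary~\ref{cor:gp}, let $\Ss=G+N$. Then $\E[f\mid x]=x-N\Ss^{-1}x$, and $f-\E[f\mid x]$ is centered and independent of $x$. The excess risk of $\widehat f$ is therefore
$$\E\|N(\widehat g-\Ss^{-1}x)\|_{N^{-1}}^2=\E\|\widehat g-\Ss^{-1}x\|_N^2\le\E\,\cS(\widehat g,\Ss)\le2r,$$
because $N\preceq\Ss$.

For sharpness, take $N=I$ and $G=I_k\otimes\diag(\theta)$ with $\theta\in[0,\epsilon]^r$. This is an $r$-dimensional model with $k$ replicates. Any estimator $\widehat f$ defines $g=x-\widehat f$, and its excess risk is at least $\E\,\cS(g,\Ss)/(1+\epsilon)$. Apply the second part of Theorem~\ref{thm:low} as $k\to\infty$, and then let $\epsilon\to0$.

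For Corollary~\ref{cor:mis}, whiten so that the comparison matrix $\Sigma$ is $I$. Inequality \eqref{eq:point} holds for every $x$ and uses only that $I\in\cM$. Put $e=x+s(x)$. We have $\|u\|=O(\|x\|)$ and $|\dv u|=O(1+\|x\|^2)$, so integration by parts gives $\E\dv u=-\E\langle u,s\rangle$. Thus \eqref{eq:point} with $\beta=1$ yields $\E\|u\|^2+\E\langle u,e\rangle\le2r$. Since $\widehat g+s=u+e$,
$$\E\|\widehat g+s\|^2=\E\|e\|^2+2\big(\E\|u\|^2+\E\langle u,e\rangle\big)-\E\|u\|^2\le\E\|e\|^2+4r.\quad\square$$

\subsection{Proof of Theorem \ref{thm:alg}}
The densities \eqref{eq:alg} are log-concave because $\Sigma\mapsto x^\top\Sigma^{-1}x$ is convex. We again take $n=1$ and $\Ss=I$. The eigenvalues of every $\Sigma^{-1}$ then lie in $[1/\kappa,\kappa]$. Let $F_t$, $A_t$ and $\cL_t$ be the values of $F$, $A$ and $\cL$ at $\Sigma_t$, and define
$$\Phi_t=\tr F_t+\log\det\Sigma_t\ge0,\qquad a=\E\|F_Jx\|^2=\sum_tw_t\E\|F_tx\|^2<\infty .$$

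\emph{Step 1: one iteration.} Apply Lemma~\ref{lem:dil} with $\psi=1$ to \eqref{eq:alg}, conditionally on $x$ and $\Sigma_{t-1}$. This gives
$$\E\Big[\|F_tx\|^2+x^\top F_tx+\tr\big(\Sigma_{t-1}^{-1}(\Sigma_t-I)\big)\Big]\le\frac{2r}{\beta_t}.$$
The matrix $\Sigma_{t-1}^{-1}\Sigma_t$ has positive eigenvalues, so its trace is at least $p+\log\det\Sigma_t-\log\det\Sigma_{t-1}$. Hence
$$\tr\big(\Sigma_{t-1}^{-1}(\Sigma_t-I)\big)\ge\Phi_t-\Phi_{t-1}-\tr F_t .$$
Multiplying by $w_t$ and summing, we get
\begin{equation}\label{eq:sum}
a+\E[x^\top F_Jx-\tr F_J]\le4r\sum_t\sqrt{w_t}+\sum_tw_t\,\E[\Phi_{t-1}-\Phi_t].
\end{equation}

\emph{Step 2: the cost of reusing the data.} Let $q$ be the conditional density of $z=(\Sigma_1,\ldots,\Sigma_T,J)$ given $x$. As in \eqref{eq:score},
$$\nabla_x\log q=-\sum_t\beta_t\big(F_tx-\E[F_tx\mid x,\Sigma_{t-1}]\big).$$
Given $x$, the summands are martingale differences. Therefore
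$$\E\|\nabla_x\log q\|^2\le\sum_t\beta_t^2\,\E\|F_tx\|^2=\frac a4 .$$
Apply Lemma~\ref{lem:stein} to the fields $F_Jx$ and $A_Jx$. By the Cauchy--Schwarz inequality and \eqref{eq:Aprop},
\begin{equation}\label{eq:reuse}
\E[x^\top F_Jx-\tr F_J]\ge-\frac a2,\qquad \E\cL_J\le\E[x^\top A_Jx]+\frac a2\le\frac{3a}2 .
\end{equation}

\emph{Step 3: summation.} Since $w_{t+1}=(1+\eta)w_t$ and $\Phi_t\ge0$,
$$\sum_tw_t\E[\Phi_{t-1}-\Phi_t]\le w_1\Phi_0+\eta\,\E\Phi_J .$$
In terms of the eigenvalues of $\Sigma_t^{-1}$, we have $\Phi_t=\sum_i(y_i-1-\log y_i)$. Thus $\Phi_0\le p\kappa$, and the choice of $T$ gives $w_1\Phi_0\le\eta\le1/6$. By Lemma~\ref{lem:scalar} and \eqref{eq:reuse}, $\eta\,\E\Phi_J\le\eta\Lambda\,\E\cL_J\le a/4$. Summing a geometric series gives
$$\sum_t\sqrt{w_t}=\frac{\sqrt\eta}{\sqrt{1+\eta}-1}\cdot\frac{(1+\eta)^{T/2}-1}{\sqrt{(1+\eta)^T-1}}\le\frac{\sqrt{1+\eta}+1}{\sqrt\eta}\le5.1\sqrt\Lambda .$$
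Now \eqref{eq:sum} and \eqref{eq:reuse} yield $a/4\le20.4\,r\sqrt\Lambda+1/6$. Hence $a\le83r\sqrt\Lambda$ and $\E\cL_J\le125r\sqrt\Lambda$.

Finally, suppose that each draw has total variation error at most $\epsilon$. Given $x$, the exact and approximate runs can be coupled so that they differ with probability at most $T\epsilon$. On $\cM$ we have $\|Fx\|^2\le\kappa^2\|x\|^2$ and $\cL\le p\kappa$. So both risks increase by at most $T\epsilon p\kappa^2$. Undoing the reduction to $n=1$ gives the last claim. $\square$

\begin{lemma}\label{lem:scalar}
For $y\ge1/\kappa$, $\ y-1-\log y\le(1+\log\kappa)\dfrac{(y-1)^2}{y+1}$.
\end{lemma}
\begin{proof}
Let $b=(1-y)/(1+y)$. Then $-\log y=2(b+b^3/3+b^5/5+\cdots)$, so
$$y-1-\log y=\frac{(y-1)^2}{y+1}+2\Big(\frac{b^3}3+\frac{b^5}5+\cdots\Big).$$
If $y\ge1$, the series is nonpositive. If $y<1$, the last term is at most $b^2\log(1/y)\le b^2\log\kappa$, and $b^2\le(y-1)^2/(y+1)$.
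\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
The upper bounds in the first two parts follow from Theorem~\ref{thm:main}. Let $k_1,\ldots,k_r$ be the group sizes in $\cM_0$.

\emph{Part 1.} Give the $r$ precisions independent Gamma priors with shape $\alpha$ and rate $1$. The loss and the posterior both separate over groups. Consider a group with precision $\omega$, and let $z\in\R^m$ collect its $m=nk_j\ge2$ data values. Its loss is $\omega^{-1}\|g-\omega z\|^2$. The posterior of $\omega$ is Gamma with shape $\alpha+m/2>1$ and rate $1+\|z\|^2/2$. Minimizing over $g$ leaves the posterior risk
$$\|z\|^2\Big(\E[\omega\mid z]-\frac1{\E[\omega^{-1}\mid z]}\Big)=\frac{\|z\|^2}{1+\|z\|^2/2}.$$
Marginally, this is twice a $\mathrm{Beta}(m/2,\alpha)$ variable, with mean $2m/(m+2\alpha)$. Sum over groups and let $\alpha\downarrow0$.

\emph{Part 2.} Whiten so that $I$ lies in the relative interior of $\cM$, and let $\mathcal V$ be the span of $\cM-I$. For $n\ge p$ and any estimator $g$, put $\widetilde\Omega=gX^\top(XX^\top)^{-1}$. Projecting the rows of $\Ss^{1/2}(g-\Ss^{-1}X)$ onto the row space of $X$ shows that
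$$\cS(g,\Ss)\ge\|\Ss^{1/2}(\widetilde\Omega-\Ss^{-1})X\|_F^2\ge\lambda_{\min}(\Ss)\,\lambda_{\min}(XX^\top/n)\cdot n\|\widetilde\Omega-\Ss^{-1}\|_F^2 .$$
Take $\Ss=I+H/\sqrt n$ with $H\in\mathcal V$ fixed. Both eigenvalue factors tend to $1$ in probability.

The family is smooth, with Fisher information $\frac12\|H\|_F^2$ at $I$, and the derivative of $\Sigma\mapsto\Sigma^{-1}$ at $I$ is $H\mapsto-H$. Apply the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} to the bounded loss $\min(M,\|\cdot\|_F^2)$. It shows that the lower limit of the minimax risk is at least $\E\min(M,2\chi_r^2)$. Let $M\to\infty$.

\emph{Part 3.} For $0\le\epsilon\le1/2$, the Kullback--Leibler divergence of $\cN(0,1)$ from $\cN(0,1/(1-\epsilon))$ is $\frac12(-\epsilon-\log(1-\epsilon))\le\epsilon^2/2$.

For $z\in\{0,1\}^r$, let $\Sigma_z\in\cM_0$ have precision $1-z_j/(2\sqrt{nk_j})$ on group $j$. Then $\|\Sigma_z^{-1}-\Sigma_{z'}^{-1}\|_F^2=d_H(z,z')/(4n)$, where $d_H$ is the Hamming distance. The data laws of neighboring vertices have divergence at most $1/8$, and so total variation distance at most $1/4$. By Assouad's lemma \cite{Tsybakov}, every estimator $\widehat z$ has $\max_z\E\,d_H(\widehat z,z)\ge3r/8$.

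Given $\Omega$, let $\widehat z$ minimize $\cD(\Omega,\Sigma_{\widehat z})$. Lemma~\ref{lem:tri} gives $d_H(\widehat z,z)/(4n)\le54\,\cD(\Omega,\Sigma_z)$. This proves the bound $r/(576n)$.

For the tail bound, compare the precision matrices $I$ and $(1-\epsilon)I$, with $\epsilon^2=\tau/(np)$. By Lemma~\ref{lem:tri}, no $\Omega$ has loss below $\tau/(54n)$ for both. The divergence between the data laws is at most $\tau/2$. By the Bretagnolle--Huber inequality \cite{Tsybakov}, one of the two error probabilities is at least $\frac14e^{-\tau/2}$. $\square$

\begin{lemma}\label{lem:tri}
If $\Sigma_1,\Sigma_2\succeq I$ and $\Omega\succeq0$, then
$$\|\Sigma_1^{-1}-\Sigma_2^{-1}\|_F^2\le27\big(\cD(\Omega,\Sigma_1)+\cD(\Omega,\Sigma_2)\big).$$
\end{lemma}
\begin{proof}
Write $\cD_j=\cD(\Omega,\Sigma_j)$. Split the spectral decomposition of $\Sigma_j^{1/2}\Omega\Sigma_j^{1/2}-I$ according to whether $y_i\le2$, and conjugate by the contraction $\Sigma_j^{-1/2}$. By \eqref{eq:meaning}, this gives $\Omega-\Sigma_j^{-1}=E_j+R_j$, where $\|E_j\|_F^2\le9\cD_j$ and $R_j$ has rank at most $9\cD_j$.

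Thus $\Sigma_1^{-1}-\Sigma_2^{-1}$ is within squared Frobenius distance $18(\cD_1+\cD_2)$ of a matrix of rank $k\le9(\cD_1+\cD_2)$. Its $k$ largest singular values are at most $1$. By the Eckart--Young theorem, the squares of the others sum to at most $18(\cD_1+\cD_2)$.
\end{proof}

\end{document}
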